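\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Training Graph Neural Networks on Growing Stochastic Graphs:\\ A Second-Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks (GNNs) can be trained for a large graph by taking gradient steps on random graphs of growing size drawn from a graphon. Cervi\~no, Ruiz and Ribeiro state that this procedure reaches an $\epsilon$-stationary point of the graphon loss in $\cO(1/\epsilon^2)$ steps, provided that the gradient error stays below the norm of the gradient. We give a short proof that uses no spectral theory and no concentration inequality. One variance computation, repeated along the chain rule, shows that the gradient on an $n$-node graph has mean-square error $\cO(1/n)$, and the descent inequality finishes the argument. The proof removes the non-transferable term from the gradient bound, the Lipschitz assumption on the graphon, and the condition on the gradient error.
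\end{abstract}

\section{Introduction}

A GNN alternates graph convolutions with pointwise nonlinearities. Its parameters do not depend on the graph, so the same parameters also define a graphon neural network (WNN). Cervi\~no, Ruiz and Ribeiro \cite{source} train the WNN by gradient descent on sampled graphs of increasing size, a method they call \emph{learning by transference}. Their first theorem bounds the distance between the graph and graphon gradients. Their second and main theorem states that the method reaches a neighborhood of a stationary point in $\cO(1/\epsilon^2)$ steps.

We prove both theorems from scratch. A gradient is computed by finitely many shifts, means and pointwise maps. Run this computation on the graph and on the graphon, and compare the value at node $i$ with the value at its label $u_i$. A pointwise map multiplies the error by a constant. A shift or a mean adds an average of $n$ bounded orthogonal random variables. The error is therefore $\cO(n^{-1/2})$ throughout (Theorem \ref{thm:grad}). Since the graph gains at least one node per epoch, this error is below $\epsilon/\sqrt2$ after $\cO(1/\epsilon^2)$ epochs. From then on the loss decreases in expectation until the gradient is small (Theorem \ref{thm:conv}). Appendices \ref{app:grad} and \ref{app:conv} contain the whole proof. Appendix \ref{app:read} only matches our statements to the conventions of \cite{source}, whose formula for the step size needs a correction.

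\medskip
\noindent\textbf{Related work.}
The proofs in \cite{source} refer to \cite{journal}, which treats equally spaced nodes and builds on the transferability analysis of \cite{ruiz}. That route splits the spectrum at a threshold $c$, perturbs eigenvalues and eigenspaces, applies a concentration bound for random adjacency matrices, and adds a separate estimate for random nodes. None of these steps appears here. The convergence proof in \cite{journal} also uses a one-step descent lemma under a first-moment hypothesis. That lemma fails in the random-node model (Section \ref{sec:ex}), which is why we work with second moments.

The idea of comparing a GNN with a fixed limit network at the sampled labels is taken from Keriven, Bietti and Vaiter \cite{kbv}; see also the nodewise notion of convergence in \cite{kv}. The bounds of \cite{kbv} concern outputs and use chaining and spectral concentration. The closest recent work is by Yan, Wang and Tang \cite{ywt}, who extend that method to the parameter gradients of graph neural differential equations. These results hold with high probability and cover sparse graphs, which we do not consider.

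Our variance computation is the one behind Sznitman's coupling proof of propagation of chaos \cite{sznitman}. Treating a network and its derivatives as a single program is an idea familiar from Yang's work on wide networks \cite{yang}. Sampled gradients on a fixed graph are studied in \cite{chenluss,cong}. The descent inequality for inexact gradients is standard \cite{fs,as}, and the stopping-time argument follows \cite{journal}. Our contribution is to show that these elementary tools suffice for the theorems of \cite{source}.

\section{Graph and Graphon Neural Networks}

Let $\mathbf A=(A_{ij})$ be the adjacency matrix of an undirected graph on $n$ nodes, and let $\bS_n=\mathbf A/n$ be its shift operator. A graph signal is a vector $\bx\in\R^n$. A GNN with $L$ layers, $K$ filter taps and activation $\rho$ starts from $\bx_0^1=\bx$ and computes
\begin{equation}\label{eq:gnn}
\bx_l^f=\rho\bigg(\sum_{g=1}^{F_{l-1}}\sum_{k=0}^{K-1}[\bH_{lk}]_{gf}\,\bS_n^k\bx_{l-1}^g\bigg),
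\qquad 1\le l\le L,\quad 1\le f\le F_l .
\end{equation}
We take $F_0=F_L=1$ and $F_l=F$ otherwise. The parameters form a vector $\cH=\{\bH_{lk}\}$ with at most $LKF^2$ entries, and $\|\cdot\|$ is the Euclidean norm. The output is $\Phi(\bx;\cH,\bS_n)=\bx_L^1$.

\subsection{Graphon Neural Networks}

A graphon is a symmetric measurable function $\bW:[0,1]^2\to[0,1]$. It shifts a signal $Z:[0,1]\to\R$ to $TZ(v)=\int_0^1\bW(u,v)Z(u)\,du$. The WNN starts from $X_0^1=X$, computes
\begin{equation}\label{eq:wnn}
U_l^f=\sum_{g=1}^{F_{l-1}}\sum_{k=0}^{K-1}[\bH_{lk}]_{gf}\,T^kX_{l-1}^g,\qquad X_l^f=\rho(U_l^f),
\end{equation}
and returns $\Phi(X;\cH,\bW)=X_L^1$.

\subsection{Sampled Graphs and Induced Graphons}

To sample a graph, draw independent uniform labels $u_1,\dots,u_n\in[0,1]$. Given the labels, draw $A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(\bW(u_i,u_j))$ independently for $i\le j$. Setting $A_{ii}=0$ instead changes nothing below. The sample of a signal $Z$ is the vector $(Z(u_i))_{i\le n}$.

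Conversely, let $I_i=[(i-1)/n,i/n)$. The graph induces the graphon $\bW_n$ equal to $A_{ij}$ on $I_i\times I_j$. The samples $\bx,\mathbf y$ of $X,Y$ induce the step functions $X_n,Y_n$ equal to $x_i,y_i$ on $I_i$. On step functions the shift of $\bW_n$ acts as $\bS_n$, so $\Phi(X_n;\cH,\bW_n)$ is the step function induced by $\Phi(\bx;\cH,\bS_n)$.

\section{Learning by Transference}

Given a loss $\ell:\R^2\to[0,\infty)$, write $\ell(Y,Z)=\int_0^1\ell(Y(u),Z(u))\,du$ for signals $Y,Z$. For induced signals this is the mean loss over the nodes. For a finite data set $\cD$, the graphon and graph objectives are
\begin{equation}
\cL(\cH)=\frac1{|\cD|}\sum_{(X,Y)\in\cD}\ell(Y,\Phi(X;\cH,\bW)),\qquad
\cL_n(\cH)=\frac1{|\cD|}\sum_{(X,Y)\in\cD}\ell(Y_n,\Phi(X_n;\cH,\bW_n)).
\end{equation}

\begin{assumption}\label{as1}
The signals in $\cD$ are measurable and bounded in absolute value by $b$.
\end{assumption}
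\begin{assumption}\label{as2}
The parameters, including those visited in training, lie in a bounded convex set $\cB$.
\end{assumption}
\begin{assumption}\label{as3}
The functions $\rho$ and $\ell$ are differentiable, with locally Lipschitz derivatives.
\end{assumption}

These follow from AS1--AS4 of \cite{source}. There the signals are Lipschitz, hence bounded, and the derivatives of $\rho$ and $\ell$ are $1$-Lipschitz. The filters $h(\lambda)=\sum_k[\bH_{lk}]_{gf}\lambda^k$ are assumed throughout to be $1$-Lipschitz with $|h|<1$ on the spectral interval $[-1,1]$. This defines a convex set $\cB$, which is bounded because all norms on polynomials of degree less than $K$ are equivalent.

\begin{theorem}\label{thm:grad}
Under Assumptions \ref{as1}--\ref{as3} there is a constant $C$, depending only on $K,L,F,b,\cB,\rho,\ell$, such that for every graphon $\bW$, every $(X,Y)\in\cD$, every $\cH\in\cB$ and every $n\ge1$,
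\begin{equation}\label{eq:grad}
\E\big\|\nabla_\cH\ell(Y,\Phi(X;\cH,\bW))-\nabla_\cH\ell(Y_n,\Phi(X_n;\cH,\bW_n))\big\|^2\le\frac{C^2}{n}.
\end{equation}
\end{theorem}

In particular the expected norm is at most $C/\sqrt n$. Theorem 1 of \cite{source} bounds it by $\gamma c+\cO(\max(\alpha,\beta))$, where $\gamma c>0$ is the non-transferable term, $\alpha$ is of order $\log n$, and $\beta=\sqrt{n\log(2n^{3/2})}$. That bound is meant to decrease with $n$, so $\alpha$ and $\beta$ should be divided by $n$, which gives the rate in \cite{journal}. Inequality \eqref{eq:grad} implies both versions for every $c$. Like the constant in that $\cO(\cdot)$, our $C$ is left unspecified, and we make no attempt to keep it small.

\subsection{Algorithm Construction}

The convergence theorem of \cite{source} concerns steps along the graph gradient averaged over $\cD$. One such step is a pass through the data, or epoch, after which the graph is enlarged and resampled. Algorithm \ref{alg} records this iteration. Appendix \ref{app:read} shows that one may also keep each graph for a fixed number of steps.

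\begin{algorithm}[h]
\caption{Learning by transference \cite{source}, with the gradient averaged over $\cD$}\label{alg}
\begin{algorithmic}[1]
\State Choose $\cH_0$, a step size $\eta$, and integers $1\le n_0<n_1<\cdots$
\For{$k=0,1,\dots$}
\State Draw a graph on $n_k$ nodes from $\bW$, independently of the earlier graphs
\State $\cH_{k+1}=\cH_k-\eta\nabla\cL_{n_k}(\cH_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm Convergence}

Let $B=\sup_\cB\cL$, and let $A_{\nabla\ell}>0$ be a Lipschitz constant of $\nabla\cL$ on $\cB$. Both are finite under our assumptions (Appendix \ref{app:grad}).

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{as1}--\ref{as3}, run Algorithm \ref{alg} with $0<\eta\le A_{\nabla\ell}^{-1}$. For $\epsilon>0$, let $k^*=\inf\{k:\|\nabla\cL(\cH_k)\|\le\epsilon\}$. Then $k^*$ is finite almost surely, and
\begin{equation}\label{eq:conv}
\E[k^*]\le\frac{2C^2+4B/\eta}{\epsilon^2}.
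\end{equation}
\end{theorem}

This is the conclusion of Theorem 2 of \cite{source}. In the proof to which that theorem refers \cite{journal}, $k^*=\cO(1/\epsilon^2)$ also means a bound on an expected stopping time, with the larger threshold $\gamma c+\epsilon$. The theorem in \cite{source} further requires, at each step,
\begin{equation}\label{eq:cond}
\E\|\nabla\cL_{n_k}(\cH_k)-\nabla\cL(\cH_k)\|+\epsilon<\|\nabla\cL(\cH_k)\|.
\end{equation}
Theorem \ref{thm:conv} holds whether or not \eqref{eq:cond} does.

For the smoothness constant, \cite{source} uses the formula $A_{\nabla\Phi}+A_\Phi F^{2L}\sqrt K$, where $A_\Phi$ and $A_{\nabla\Phi}$ are Lipschitz constants of $\Phi$ and $\nabla_\cH\Phi$ in $\cH$. Appendix \ref{app:read} shows that, under the assumptions of \cite{source}, a valid choice is always
\begin{equation}\label{eq:A}
A_{\nabla\ell}=A_{\nabla\Phi}+A_\Phi\, s\,F^{L}\sqrt{LK},\qquad s=\max_{(X,Y)\in\cD}\|X\|_{L^2}.
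\end{equation}
So every step size allowed in \cite{source} is covered when $s\sqrt L\le F^L$. This includes all normalized inputs $s\le1$ when $F\ge2$ or $L=1$. In the remaining cases we use \eqref{eq:A} and do not claim the printed formula, with which the theorem is false in general, as the second example below shows.

\section{Examples}\label{sec:ex}

Take $L=K=F=1$ and $\rho(x)=x$, so that $\Phi=hX$ with $|h|<1$. Let $\ell(y,z)$ be the Huber loss, equal to $(z-y)^2/2$ when $|z-y|\le1$ and to $|z-y|-1/2$ otherwise. With $\bW\equiv1$ and $n$ large, both examples satisfy the assumptions of \cite{source}.

\medskip
\noindent\textbf{The rate is sharp, and a first moment does not give descent.}
Let $X\equiv1$ and $Y(u)=u$. For $h\in(0,1)$ we have $\cL(h)=\frac12(h-\frac12)^2+\frac1{24}$. The gradient error is $e=\frac12-\frac1n\sum_iu_i$, with mean zero and variance $\sigma^2=1/(12n)$. Hence the order $1/n$ in \eqref{eq:grad} cannot be improved. By the central limit theorem and uniform integrability, $\E|e|/\sigma\to\sqrt{2/\pi}<0.8$. So for large $n$, condition \eqref{eq:cond} holds at $h=\frac12+0.9\sigma$ with $\epsilon=0.1\sigma$. Yet for any of the admissible steps $\eta\in(0.9,1)$, the next iterate $h'$ satisfies $\E(h'-\frac12)^2\ge\eta^2\sigma^2>(h-\frac12)^2$. The expected loss increases.

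\medskip
\noindent\textbf{The printed step size needs a correction.}
Let $X\equiv4$ and $Y\equiv0$. Then $\cL_n(h)=\cL(h)=8h^2$ for $|h|\le1/4$. Here $A_\Phi=4$ and $A_{\nabla\Phi}=0$, so the formula of \cite{source} allows $\eta=1/8$. From $h_0=1/8$ the iterates satisfy $h_{k+1}=-h_k$. The gradient has norm $2$ forever, although \eqref{eq:cond} holds for every $\epsilon<2$.

\section{Conclusion}

The convergence of learning by transference follows from one variance computation and the descent inequality. Comparing the two networks at the sampled labels makes the spectrum and the regularity of the graphon irrelevant. It also gives a second-moment bound, under which adding one node per epoch is enough for the $\cO(1/\epsilon^2)$ guarantee.

\appendix

\section{Proof of Theorem 1}\label{app:grad}

A \emph{program} starts from finitely many input signals and executes a fixed finite list of instructions. Each instruction forms a new signal from earlier ones in one of three ways.
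\begin{itemize}
\item \emph{Pointwise map:} apply a fixed locally Lipschitz function $\psi:\R^r\to\R$ to $r$ signals, point by point.
\item \emph{Shift:} apply $T$ on the graphon, or $\bS_n$ on the graph.
\item \emph{Mean:} form the constant signal $\int_0^1Z$ on the graphon, or $\frac1n\sum_jz_j$ on the graph.
\end{itemize}
For a random variable $\xi$, write $\rms{\xi}=(\E\xi^2)^{1/2}$.

\begin{lemma}\label{lem}
Run a program on $\bW$ with deterministic bounded measurable inputs, and on the sampled graph with the samples of these inputs. There is a constant $M$, depending only on the program and the bound on the inputs, such that each graphon signal $Z$ and its graph counterpart $\bz$ satisfy, for all $u$ and $i$,
\begin{equation}\label{eq:inv}
|Z(u)|\le M,\qquad |z_i|\le M,\qquad \rms{z_i-Z(u_i)}\le M/\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
The inputs satisfy \eqref{eq:inv} with zero error. Suppose that all signals formed so far satisfy it. We show that the next one does, with a larger $M$.

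A pointwise map $\psi$ is bounded and Lipschitz on $[-M,M]^r$, say with Lipschitz constant $\Lambda$. The new signals are therefore bounded, and their error is at most $\Lambda rM/\sqrt n$.

A shift preserves the first two bounds, because $\bW$ and $A_{ij}$ take values in $[0,1]$. For the third, fix $i$ and write
\begin{equation}\label{eq:split}
[\bS_n\bz]_i-TZ(u_i)=\frac1n\sum_{j=1}^nA_{ij}\big(z_j-Z(u_j)\big)+\frac1n\sum_{j=1}^n\xi_j,
\qquad \xi_j=A_{ij}Z(u_j)-TZ(u_i).
\end{equation}
The first term has norm at most $M/\sqrt n$, by the triangle inequality and $|A_{ij}|\le1$. This needs no independence between $\bz$ and the graph. For the second term, note that $Z$ is deterministic. Given $u_i$, the variables $\xi_1,\dots,\xi_n$ are thus independent, and all but $\xi_i$ have mean zero by the definition of $T$. Hence $\E[\xi_j\xi_{j'}]=0$ for $j\ne j'$. Since $|\xi_j|\le2M$, the second term has norm at most $2M/\sqrt n$. So \eqref{eq:inv} holds with $3M$.

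A mean is a shift in which $\bW$ and all the $A_{ij}$ are replaced by $1$, so the same computation applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
Fix an entry $\theta$ of $\cH$ and let a dot denote $\partial/\partial\theta$. Then $\dot X_0^1=0$, and each $[\dot\bH_{lk}]_{gf}$ is $0$ or $1$. The chain rule applied to \eqref{eq:wnn} gives
\begin{align}
\dot X_l^f&=\rho'(U_l^f)\sum_{g,k}\Big([\bH_{lk}]_{gf}\,T^k\dot X_{l-1}^g+[\dot\bH_{lk}]_{gf}\,T^kX_{l-1}^g\Big),\label{eq:dot}\\
\frac{\partial}{\partial\theta}\ell(Y,\Phi(X;\cH,\bW))&=\int_0^1\partial_2\ell\big(Y(u),X_L^1(u)\big)\,\dot X_L^1(u)\,du.\label{eq:partial}
\end{align}
Differentiation under the integrals is valid because, layer by layer, the signals and their derivatives are bounded uniformly in $u$ and locally uniformly in $\cH$.

Equations \eqref{eq:wnn}, \eqref{eq:dot} and \eqref{eq:partial} form a program. Its inputs are $X$, $Y$ and the entries of $\cH$, viewed as constant signals. Its pointwise maps are fixed linear combinations, products, $\rho$, $\rho'$ and $\partial_2\ell$. By the chain rule applied to \eqref{eq:gnn}, the same program run on the graph returns $\partial\ell(Y_n,\Phi(X_n;\cH,\bW_n))/\partial\theta$. By Lemma \ref{lem}, the two partial derivatives differ by at most $M^2/n$ in mean square. Summing over $\theta$ proves \eqref{eq:grad}.
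\end{proof}

Each instruction is Lipschitz in the supremum norm on bounded sets of signals. Since programs compute $\cL$ and $\nabla\cL$, both are Lipschitz on bounded sets of parameters. In particular $B$ and $A_{\nabla\ell}$ are finite.

\section{Proof of Theorem 2}\label{app:conv}

Write $G_k=\nabla\cL(\cH_k)$ and $g_k=\nabla\cL_{n_k}(\cH_k)$. The segment from $\cH_k$ to $\cH_{k+1}$ lies in $\cB$. Integrating $\nabla\cL$ along it and using $\eta A_{\nabla\ell}\le1$ gives
\begin{equation}\label{eq:descent}
\cL(\cH_k)-\cL(\cH_{k+1})\ge\eta\langle G_k,g_k\rangle-\frac\eta2\|g_k\|^2
=\frac\eta2\Big(\|G_k\|^2-\|g_k-G_k\|^2\Big).
\end{equation}
The graph used at step $k$ is independent of $\cH_0,\dots,\cH_k$ and has $n_k\ge k+1$ nodes. Theorem \ref{thm:grad}, averaged over $\cD$ by the convexity of $\|\cdot\|^2$, therefore gives
\[
\E\big[\|g_k-G_k\|^2\,\big|\,\cH_0,\dots,\cH_k\big]\le\frac{C^2}{k+1}\le\frac{\epsilon^2}2
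\qquad\text{for } k\ge m:=\lfloor2C^2/\epsilon^2\rfloor .
\]
The event $\{k^*>k\}$ is determined by $\cH_0,\dots,\cH_k$, and on it $\|G_k\|>\epsilon$. Let $v_k=\E[\cL(\cH_{\min(k,k^*)})]$, which lies in $[0,B]$. Taking the expectation of \eqref{eq:descent} on this event yields
\[
v_k-v_{k+1}\ge\frac{\eta\epsilon^2}{4}\,\mathbb P(k^*>k)\qquad\text{for }k\ge m .
\]
Summing over $k\ge m$, we obtain
\[
\E[k^*]=\sum_{k\ge0}\mathbb P(k^*>k)\le m+\frac{4B}{\eta\epsilon^2},
\]
which proves \eqref{eq:conv}. \qed

\section{Comparison with the Original Statements}\label{app:read}

Nothing in this appendix is used in the two proofs above.

\medskip
\noindent\textbf{The constant \eqref{eq:A}.}
Assume AS1--AS4 of \cite{source}. We measure $A_\Phi$ and $A_{\nabla\Phi}$ with the $L^2$ norm on signals and the Euclidean norm on parameters, which is the norm in which gradient steps are taken. The function $\partial_2\ell$ is $1$-Lipschitz and bounded by $1$. So \eqref{eq:partial} and the Cauchy--Schwarz inequality give
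\[
\|\nabla\cL(\cH)-\nabla\cL(\cH')\|\le(A_{\nabla\Phi}+A_\Phi J)\,\|\cH-\cH'\|,
\qquad J=\sup_{\cB,\,\cD}\|\nabla_\cH\Phi\|_{L^2}.
\]
The operator $T$ and the non-amplifying filters $h(T)$ are contractions of $L^2$. Also $|\rho(x)|\le|x|$ and $|\rho'|\le1$. Hence $\|X_{l-1}^g\|_{L^2}\le F^{l-1}s$. If $\theta$ belongs to layer $l$, then \eqref{eq:dot} gives $\|\dot X_l^f\|_{L^2}\le F^{l-1}s$, and each later layer multiplies this bound by at most $F$. Thus $\|\dot X_L^1\|_{L^2}\le F^{L-1}s$. There are at most $LKF^2$ parameters, so $J\le sF^L\sqrt{LK}$.

\medskip
\noindent\textbf{Several steps per graph.}
Suppose that an epoch consists of $r$ steps on the same graph, with $r$ fixed. Condition on the past at the start of an epoch. Its $r$ steps form a single program, in which the parameters are constant signals. Let $\cH^{(j)}$ and $\bar\cH^{(j)}$ be the iterates of the graph run and the graphon run. By Lemma \ref{lem} they are bounded, and both $\cH^{(j)}-\bar\cH^{(j)}$ and $\nabla\cL_n(\cH^{(j)})-\nabla\cL(\bar\cH^{(j)})$ have mean square $\cO(1/n)$. Since $\nabla\cL$ is Lipschitz on bounded sets, there is a constant $C_r$ with
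\[
\sum_{j<r}\E\|\nabla\cL_n(\cH^{(j)})-\nabla\cL(\cH^{(j)})\|^2\le C_r^2/n .
\]
If the epoch starts before $k^*$, sum \eqref{eq:descent} over its steps preceding $k^*$ and keep only the first of the terms $\|G_k\|^2$. The expected decrease is at least $\frac\eta2(\epsilon^2-C_r^2/n)$. Appendix \ref{app:conv}, with epochs in place of steps, then gives $\E[k^*]\le r(2C_r^2+4B/\eta)/\epsilon^2$.

\medskip
\noindent\textbf{Pointwise gradients.}
The norm in Theorem 1 of \cite{source} can also be read as the $L^2$ distance between the integrands in \eqref{eq:partial}, with the nodes sorted by label. The same rate holds under that reading. Let $Z$ be the integrand and $\bz$ its graph counterpart. If $\bW,X,Y$ are Lipschitz, as in \cite{source}, every instruction produces a Lipschitz signal, so $Z$ is $\Lambda$-Lipschitz for some $\Lambda$ uniform over $\cB$. Sorting does not change $\frac1n\sum_i(z_i-Z(u_i))^2$, whose mean is at most $M^2/n$. The $i$th smallest label $u_{(i)}$ has the $\mathrm{Beta}(i,n+1-i)$ distribution, with mean $i/(n+1)\in I_i$ and variance at most $1/(4n)$. Hence $\E(u_{(i)}-t)^2\le2/n$ for $t\in I_i$. The step function $Z_n$ induced by $\bz$ after sorting therefore satisfies $\E\|Z_n-Z\|_{L^2}^2\le(2M^2+4\Lambda^2)/n$.

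\end{document}
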